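\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ZM}{\mathbb{Z}_M}

\begin{document}
\title{Trading Bits for Radars: Collaboration Divides the Super-Resolution Exponent in Distributed Array Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of small radars observes a long uniform array of $M$ elements only on $J$ short subarrays. One subarray determines $r$ targets, in the worst case, only if the noise is exponentially small in $r$. Compressed sensing avoids this loss when $J\gtrsim r$. This paper settles the range in between, up to powers of $\log M$. One random placement of the subarrays determines every Hankel matrix of rank $r$ with noise amplification $\exp(\widetilde O(1+r/J))$, without any grid, separation or incoherence assumption. No placement with a small fill factor improves the exponent $r/J$. For subarrays with mixed multi-bit precisions, the number of recoverable targets is, up to logarithmic factors, the sum over the subarrays of the smaller of length and bit depth. For each fixed $\varepsilon>0$, a polynomial-time algorithm attains the exponent $(1+r/J)^{1+\varepsilon}$, again up to logarithmic factors.
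\end{abstract}

\section{Introduction}
Collaborative automotive radars combine their measurements coherently in order to obtain the angular resolution of the baseline that separates them. The resulting virtual array consists of a few short pieces with long gaps between them. Eamaz, Yeganegi, Hu, Soltanalian and Sun \cite{source}, continuing \cite{onebit}, proposed to quantize these pieces with mixed precision and to fill the gaps by low-rank Hankel completion. Their error bound is stated for matrix entries that are sampled uniformly and dithered independently. An array reveals whole anti-diagonals, in consecutive runs, with one dither for each. The bound therefore leaves the underlying design question open: how many targets can $J$ small radars resolve, and how many bits must each sample carry?

The answer is known at two extremes. For one contiguous aperture, the worst-case noise amplification is the super-resolution factor raised to a power proportional to the number $r$ of targets \cite{donoho,demanet,bgy}; see also \cite{moitra,rzhang}. For a general aperture $E$ inside an interval $I$, the Tur\'an--Nazarov inequality \cite{nazarov} gives the factor $(C|I|/|E|)^{r-1}$, whose exponent does not improve when $E$ is spread out. At the other extreme, compressed sensing and Hankel completion are stable with at least $r$ independently placed samples \cite{rv,chenchi}, and interpolation without a frequency gap \cite{ckps,ccsw} is likewise free to choose at least $r$ sample positions. The block sampling guarantees of \cite{bbw} ask for $J\gtrsim r$ blocks when the targets share one subarray beam. We know of no earlier bound, valid for all scenes, whose exponent decreases like $1/J$ in the range $1\ll J\ll r$.

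Quantized line spectra have also been studied through Cram\'er--Rao bounds \cite{fuchi}. For a filled array, such bounds favor high-precision converters at the two ends \cite{crb}. In the experiments of \cite{source}, their arrangement had little effect. These bounds are local, so they do not exclude a distant scene that produces the same quantized data.

In this paper we show that $J$ subarrays divide the exponent by $J$. Up to logarithmic factors, $r/J$ elements per subarray and $r/J$ bits per sample are sufficient and necessary (Theorems~\ref{thm:main} and~\ref{thm:mixed}). When the subarrays differ, their contributions add. A polynomial-time decoder nearly attains the same exponent (Theorem~\ref{thm:alg}).

The main obstacle is that $J$ random positions carry too little randomness for a union bound over $r\gg J$ targets. We use the consecutive elements of each subarray to apply a common short filter. For any scene, some filter of length $h$ retains a sector containing only about $r/h$ targets, and the $J$ positions can handle that sector. Isolating frequencies by filtering is familiar from sparse Fourier algorithms \cite{hikp,kvz}. Our filters are built from weighted Fekete points \cite{saff}, which lets them work for sectors far narrower than a subarray beam. We count the targets in a sector by a Christoffel function, as Ostrovskii \cite{ostrovskii} does for denoising. We also use the easy half of Peller's description of trace-class Hankel operators \cite{peller}, the multipole compression of Cauchy matrices \cite{emt}, and a standard nuclear norm argument \cite{rfp}.

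\underline{\emph{Notation}}: We take $M=2n-1$ larger than an absolute constant and put $\Lambda=\lceil\log_2M\rceil$. The letter $C$ denotes absolute constants, and $\widetilde O$ hides powers of $\Lambda$. Vectors are indexed by $\ZM=\{0,\dots,M-1\}$ and extended periodically. With $\zeta_k=e^{\jj2\pi k/M}$, the spectrum $\hat{\mb x}$ is defined by $x_t=\sum_k\hat x_k\zeta_k^t$, so that
\[
\|\hat{\mb x}\|_\infty\le\|\mb x\|_\infty\le M\|\hat{\mb x}\|_\infty .
\]
For $A\subset\ZM$, we write $\|\mb x\|_A=\max_{t\in A}|x_t|$ and $A_h=A+\{0,\dots,h-1\}$ modulo $M$. An interval is a set of consecutive integers in $\{0,\dots,M-1\}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\Fr$ and $\|\cdot\|_\star$, and $\sigma_i$ is the $i$th largest singular value. A polynomial $P(z)=\sum_aP_az^a$ acts as the filter $(P\mb x)_t=\sum_aP_ax_{t+a}$, which multiplies $\hat x_k$ by $P(\zeta_k)$. Its coefficient norm is $\|P\|_1=\sum_a|P_a|$.

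\section{Collaborative Radar Sensing with Short Subarrays}
We first describe the network and its quantizers. We then state the stability bound, its consequence for mixed precision, and the guarantee for the decoder.

\subsection{Distributed Array and Mixed Quantization Precision}
A single snapshot of $r$ far-field targets on a half-wavelength uniform linear array is
\[
x_t=\sum_{k=1}^rs_ke^{\jj\pi t\sin\theta_k},\qquad 0\le t<M .
\]
Its Hankel matrix $\Hk(\mb x)=[x_{i+i'}]_{0\le i,i'<n}$ has rank at most $r$. We work with the whole class
\[
\mathcal K_r=\{\mb x\in\mathbb C^M:\operatorname{rank}\Hk(\mb x)\le r,\ \|\mb x\|_\infty\le1\},
\]
which includes arbitrarily close targets and damped exponentials.

A \emph{subarray} is an interval of observed elements, such as the uniform virtual array of one transmit--receive path. Its first position is its \emph{anchor}. Two \emph{terminal} subarrays lie at the ends of the baseline. The other $J$ are placed at random, with a density that increases toward the ends, as follows. A \emph{window} is an interval $\{0,\dots,2L-2\}$ or its mirror image under $t\mapsto M-1-t$, where $L=n$ or $L$ is a power of two below $n$, including $L=1$. There are at most $2\Lambda$ windows. Each anchor $p_j$ is drawn independently by choosing a window uniformly and then a point uniformly in that window.

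Put $A=\{p_1,\dots,p_J\}$. If all subarrays have $h$ elements, the observed set is
\[
\Omega_h=A_h\cup\{0,\dots,h-1\}\cup\{M-h,\dots,M-1\}.
\]
A block of $A_h$ that runs past $M-1$ is contained in the terminal subarrays. Thus the periodic indexing requires no additional measurements.

In the mixed-precision network, subarray $j$ has $\ell_j$ elements, cut off at $M-1$ if necessary. It quantizes real and imaginary parts with $b_j$ bits and step $\Delta_j=2^{2-b_j}$, using arbitrary known dithers in $[-\Delta_j/2,\Delta_j/2]$. As in \cite{source}, we use the following notion.

\begin{definition}
Two vectors are \emph{consistent} if all their quantized observations agree.
\end{definition}

\subsection{Hankel Matrix Completion from Short Subarrays}
Randomness enters the analysis through one property of the anchors.

\begin{definition}\label{def:order}
A nonempty set $A\subset\ZM$ has \emph{order} $s\ge1$ if every $\mb x\in\mathbb C^M$ satisfies
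\begin{equation}\label{eq:order}
\|\Hk(\mb x)\|_\Fr\le s^{-1/2}\|\Hk(\mb x)\|_\star+M^2\|\mb x\|_A .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:anchors}
If $s\ge1$ and $J\ge Cs\Lambda^6$, the random set $A$ has order $s$ with probability at least $1-M^{-2}$.
\end{lemma}

Appendix~\ref{app:anchors} derives this from the restricted isometry property of partial Fourier matrices. On its own, \eqref{eq:order} controls only ranks below $s$, and hence below $J$. The main theorem covers all ranks.

\begin{theorem}\label{thm:main}
(i) For every $J\ge1$, the following holds with probability at least $1-M^{-2}$. For all $r\ge1$ and all $\mb x\in\mathbb C^M$,
\begin{equation}\label{eq:main}
\|\mb x\|_\infty\le M^{5h}\Big(\|\mb x\|_{\Omega_h}+\sigma_{r+1}(\Hk(\mb x))\Big),
\qquad h=\Big\lceil C\Lambda^2\Big(1+\Lambda^6\frac rJ\Big)\Big\rceil .
\end{equation}

(ii) Let $\Omega$ be any union of $J$ subarrays of at most $\ell$ elements each, with $J\ell\le M/8$. For every $r\ge1$ there is a nonzero $\mb x$, formed by at most $r$ of the exponentials $\zeta_k^t$, such that
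\begin{equation}\label{eq:lower}
\|\mb x\|_\infty\ge\Big(\frac M{4J\ell}\Big)^{\lfloor(r-1)/J\rfloor}\|\mb x\|_\Omega .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. Applied to the difference of two scenes, \eqref{eq:main} bounds the completion error in every entry. By \eqref{eq:lower}, its exponent is optimal up to powers of $\Lambda$, even for targets on the Rayleigh grid of the baseline. The subarray length is optimal in the same sense, since fewer than $r$ samples always annihilate some combination of $r$ exponentials.

For mixed precision, the relevant size of subarray $j$ is
\[
\beta_j=\min(\ell_j,b_j).
\]

\begin{theorem}\label{thm:mixed}
(i) Let $J\le M$, and fix the pairs $(\ell_j,b_j)$ before drawing the anchors. Give the terminal subarrays length and bit depth at least $\max_j\beta_j$. There is an absolute constant $C_1$ such that, if
\begin{equation}\label{eq:budget}
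\mathcal B:=\sum_{j\le J:\ \beta_j\ge C_1\Lambda^3}\beta_j\ \ge\ C_1r\Lambda^{10},
\end{equation}
then, with probability at least $1-M^{-2}$, all consistent $\mb x,\mb x'\in\mathcal K_r$ satisfy $\|\mb x-\mb x'\|_\infty\le2^{-\Lambda^3}$.

(ii) Consider any collection of subarrays with $\sum_j\ell_j\le M/60$. Let each real coordinate in subarray $j$ have an arbitrary fixed quantizer whose cells are at most $2^{b_j}$ intervals. If
\[
r>3\sum_j\min(\ell_j,b_j+\Lambda),
\]
where the sum runs over all subarrays, then there are consistent $\mb x,\mb x'\in\mathcal K_r$ with $\|\mb x-\mb x'\|_\infty\ge1/3$.
\end{theorem}

The proof is given in Appendix~\ref{app:mixed}. Suppose that all $\beta_j\ge C_1\Lambda^3$, that the terminals have the minimum permitted size, and that the fill factor is at most $1/60$. The number of recoverable targets then lies between $\lfloor\mathcal B/(C_1\Lambda^{10})\rfloor$ and $18\mathcal B$. To this accuracy, it does not matter whether the budget is spent on a few precise radars or on many coarse ones.

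Finding a consistent low-rank matrix is a nonconvex problem. Our decoder avoids it by maintaining an error radius for every spectral coefficient. It designs filters for these radii, decodes the filtered sectors recursively, and uses a local form of Theorem~\ref{thm:main} to certify which answers are correct. The bottom level is nuclear norm minimization.

\begin{theorem}\label{thm:alg}
For each integer $D\ge1$ there is a constant $C_D$ such that the following holds with probability at least $1-M^{-2}$. Let $r\ge1$, $0<\eta<1$, and
\[
\bar h=\Big\lceil C_D\Lambda^{2D+2}\Big(1+\Lambda^6\frac rJ\Big)^{1+1/D}\Big\rceil .
\]
Given $r$, $\eta$ and data $\mb y$ on $\Omega_{\bar h}$, a deterministic algorithm returns $\mb z$ such that
\[
\|\mb z-\mb x\|_\infty\le M^{5\bar h}\eta
\]
for every $\mb x$ with $\|\mb x\|_\infty\le1$, $\sigma_{r+1}(\Hk(\mb x))\le\eta$ and $\|\mb x-\mb y\|_{\Omega_{\bar h}}\le\eta$. The algorithm uses $(M\log(2/\eta))^{O(D)}$ operations of linear algebra and semidefinite programs, each of size polynomial in $M$.
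\end{theorem}

The algorithm and its analysis are given in Appendix~\ref{app:alg}. With noiseless $b$-bit data we may take $\eta=2^{3-b}$. The error is then at most $2^{-b/2}$ once $b\ge10\bar h\Lambda+6$.

\section{Discussion}
Radars and bits can be exchanged at a fixed rate: up to logarithmic factors, the product of the number of subarrays and their bit depth must reach the number of targets. The Tur\'an--Nazarov exponent and the compressed sensing regime are the two ends of this relation. The theorems are asymptotic. Their logarithmic factors are large, and they make no numerical prediction for a network of two radars.

Three questions remain. First, $K$ radars produce about $K^2$ monostatic and bistatic paths, but only about $K$ independently placed ones. Our proofs apply to any anchor set satisfying \eqref{eq:order}, but we have not established that property at order $K^2$ for the bistatic anchors. Second, subarrays with fewer than $C_1\Lambda^3$ bits, including one-bit subarrays, are counted only in the converse part of Theorem~\ref{thm:mixed}. Third, we do not know whether the exponent $1+1/D$ in Theorem~\ref{thm:alg} can be replaced by $1$ in polynomial time.

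\appendices
\section{Proof of Lemma~\ref{lem:anchors}}\label{app:anchors}
We use the following form of the theorem of Rudelson and Vershynin \cite{rv}.

\begin{lemma}[{\cite[Theorem 12.32]{fr}}]\label{lem:rip}
Let $\kappa\le N\le M$ and $m\ge C\kappa\Lambda^4$. Let $t_1,\dots,t_m$ be independent and uniform in $\{0,\dots,N-1\}$, and put $\boldsymbol\Phi=m^{-1/2}[e^{\jj2\pi kt_i/N}]_{i,k}$. With probability at least $1-M^{-3}$, every $\kappa$-sparse $\mb c\in\mathbb C^N$ satisfies $\frac12\|\mb c\|_2^2\le\|\boldsymbol\Phi\mb c\|_2^2\le\frac32\|\mb c\|_2^2$.
\end{lemma}

Put $\kappa=\lceil72\Lambda s\rceil$. By Chernoff's bound, a given window is chosen at least $J/(4\Lambda)$ times, except with probability $M^{-3}$. Conditionally on the choices of windows, the anchors are independent and uniform in them. Hence, with probability at least $1-4\Lambda M^{-3}\ge1-M^{-2}$, the conclusion of Lemma~\ref{lem:rip} holds in every window, with $N=2L-1$ and sparsity $\min(\kappa,N)$.

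Split an arbitrary $\mb c\in\mathbb C^N$ into blocks of $\kappa$ entries, in order of decreasing magnitude. The Euclidean norms of all blocks after the first sum to at most $\|\mb c\|_1/\sqrt\kappa$. Applying Lemma~\ref{lem:rip} to each block gives
\begin{equation}\label{eq:nsp}
\|\mb c\|_2\le\sqrt2\,\|\boldsymbol\Phi\mb c\|_2+3\|\mb c\|_1/\sqrt\kappa .
\end{equation}

In the window $\{0,\dots,2L-2\}$, put $w_t=\min(t+1,2L-1-t)$ and expand $w_tx_t=\sum_kc_ke^{\jj2\pi kt/N}$. Let $\mb X_L$ be the upper left $L\times L$ corner of $\Hk(\mb x)$, and let $\mb f_k=[e^{-\jj2\pi ki/N}]_{i<L}$. Then $c_k=N^{-1}\mb f_k^\top\mb X_L\mb f_k$. Since $\sum_k|\mb f_k^\top\mb v|^2=N\|\mb v\|_2^2$ for all $\mb v\in\mathbb C^L$, the singular value decomposition and Cauchy--Schwarz give
\[
\|\mb c\|_1\le\|\mb X_L\|_\star\le\|\Hk(\mb x)\|_\star .
\]
We also have $\|\boldsymbol\Phi\mb c\|_2\le n\|\mb x\|_A$ and $\|\mb c\|_2^2=N^{-1}\sum_tw_t^2|x_t|^2$. Mirrored windows are treated in the same way, using the lower right corner.

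For $t<n$, the entry $x_t$ occurs $t+1$ times in $\Hk(\mb x)$. The smallest permitted $L\ge t+1$ satisfies $L\le2(t+1)$, so $w_t^2/N\ge(t+1)/4$ in that window. The mirror statement holds for $t\ge n$. Thus $\|\Hk(\mb x)\|_\Fr^2$ is at most four times the sum of $\|\mb c\|_2^2$ over the windows. By \eqref{eq:nsp},
\[
\|\Hk(\mb x)\|_\Fr\le2\sqrt{2\Lambda}\left(\sqrt2\,n\|\mb x\|_A+3\|\Hk(\mb x)\|_\star/\sqrt\kappa\right),
\]
which implies \eqref{eq:order}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Filters from weighted Fekete points}
If $k$ and $l$ are at cyclic distance $d$, then
\begin{equation}\label{eq:chord}
4d/M\le|\zeta_k-\zeta_l|\le2\pi d/M .
\end{equation}
For $F\subset\ZM$ and $i\in F$, let $L_i(z)=\prod_{l\in F\setminus\{i\}}(z-\zeta_l)/(\zeta_i-\zeta_l)$. By \eqref{eq:chord},
\begin{equation}\label{eq:lagrange}
\|L_i\|_1\le(M/2)^{|F|-1},\qquad |L_i(\zeta_k)|\ge(2/M)^{|F|-1}\quad(k\notin F).
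\end{equation}

\begin{lemma}\label{lem:interp}
Let $|F|\le h$. Suppose that $|\hat e_k|\le\tau$ for $k\notin F$, and that $|e_t|\le\eta$ at $|F|$ consecutive positions. Then $\|\hat{\mb e}\|_\infty\le M^h(\tau+\eta)$.
\end{lemma}
\begin{IEEEproof}
If $p$ is the first of these positions and $i\in F$, then
$\hat e_i\zeta_i^p=(L_i\mb e)_p-\sum_{k\notin F}L_i(\zeta_k)\hat e_k\zeta_k^p$.
Now apply \eqref{eq:lagrange}.
\end{IEEEproof}

Given weights $u_k\ge0$, call $F\subset\{k:u_k>0\}$ a \emph{near-Fekete set} if
\begin{equation}\label{eq:fekete}
|L_i(\zeta_k)|u_k\le2u_i\qquad(i\in F,\ k\in\ZM).
\end{equation}
Replacing $i\in F$ by $k\notin F$ multiplies the quantity
\begin{equation}\label{eq:volume}
\prod_{i\in F}u_i\prod_{i,l\in F,\ i<l}|\zeta_i-\zeta_l|
\end{equation}
by $|L_i(\zeta_k)|u_k/u_i$. So if at least $h$ weights are positive, a maximizer of \eqref{eq:volume} among sets of size $h$ is a near-Fekete set. From \eqref{eq:lagrange} and \eqref{eq:fekete},
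\begin{equation}\label{eq:offF}
\max_{k\notin F}u_k\le M^{|F|}\min_{i\in F}u_i .
\end{equation}

\begin{lemma}\label{lem:bank}
Let $m\ge1$ be an integer, and let $F$ be a near-Fekete set of size $h\ge200m\Lambda$. One can construct at least $h/(200m\Lambda)$ pairwise disjoint intervals $\cI_g$. Each comes with a node $i\in F\cap\cI_g$ and a polynomial $P$ of degree less than $h$ such that
\[
P(\zeta_i)u_i=1,\qquad |P(\zeta_k)|u_k\le2^{-m}\quad(k\notin\cI_g),\qquad\|P\|_1\le M^h/u_i .
\]
\end{lemma}
\begin{IEEEproof}
List $F$ in increasing order and form $\lfloor h/(m+2)\rfloor\ge h/(4m)$ disjoint groups of $m+2$ consecutive nodes. For a group $G$ with first node $i$ and last node $i+w$, set
\[
P(z)=\frac1{u_i}\prod_{l\in F\setminus G}\frac{z-\zeta_l}{\zeta_i-\zeta_l}
=\frac{L_i(z)}{u_i}\prod_{l\in G\setminus\{i\}}\frac{\zeta_i-\zeta_l}{z-\zeta_l}.
\]
The first expression gives the normalization and the coefficient bound. If $k$ lies outside the cyclic arc $[i-4w,i+5w]$, then \eqref{eq:chord} bounds each of the $m+1$ quotients in the second expression by $1/2$ at $z=\zeta_k$. Together with \eqref{eq:fekete}, this gives $|P(\zeta_k)|u_k\le2^{-m}$.

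It remains to select disjoint arcs. For some $a<\Lambda$, at least $h/(4m\Lambda)\ge50$ groups have $2^a\le w<2^{a+1}$. The first nodes of successive groups in this class differ by more than $2^a$. Discard the first eight and the last ten, so that no remaining arc wraps around. Keep every eighteenth of the rest, starting with the first. The retained arcs are disjoint, and there are at least $h/(144m\Lambda)$ of them.
\end{IEEEproof}

\subsection{Counting the targets in a sector}
Let $\mb V=M^{-1/2}[\zeta_k^i]_{k\in\ZM,\,0\le i<n}$. Then $\mb V^*\mb V=\mb I$ and $\Hk(\mb x)=M\mb V^\top\operatorname{diag}(\hat{\mb x})\mb V$. For a Hermitian $n\times n$ matrix with $\mb 0\preceq\mb Z\preceq\mb I$, define
\[
\nu_{\mb Z}(\cI)=\sum_{k\in\cI}[\mb V\mb Z\mb V^*]_{k,k}.
\]
This is a nonnegative measure on $\ZM$ of total mass $\operatorname{tr}\mb Z$.

\begin{lemma}\label{lem:local}
If $\hat{\mb f}$ is supported on an interval $\cI$ and $\mb Y=\Hk(\mb f)$, then
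\[
\|\mb Z^\top\mb Y\|_\star=\|\mb Y\mb Z\|_\star\le\big(\sqrt{\nu_{\mb Z}(\cI)}+15\Lambda\big)\|\mb Y\|_\Fr .
\]
\end{lemma}
\begin{IEEEproof}
The equality holds because $\mb Y^\top=\mb Y$. Let $\mb E$ be the coordinate projection onto $\cI$, and write
\[
\mb Y\mb Z=(\mb Y\mb V^*)(\mb E\mb V\mb Z)+\mb G\mb V\mb Z,\qquad\mb G=\mb Y\mb V^*(\mb I-\mb E).
\]
Since $\mb Z^2\preceq\mb Z$, we have $\|\mb E\mb V\mb Z\|_\Fr^2\le\nu_{\mb Z}(\cI)$. The first term therefore has nuclear norm at most $\sqrt{\nu_{\mb Z}(\cI)}\,\|\mb Y\|_\Fr$. It remains to prove $\|\mb G\|_\star\le15\Lambda\|\mb Y\|_\Fr$, and we may assume $\cI\ne\ZM$.

We have $\mb G=M\mb V^\top\operatorname{diag}(\hat{\mb f})\boldsymbol\Gamma$ with $\boldsymbol\Gamma=\mb E\mb V\mb V^*(\mb I-\mb E)$. The entries of $\boldsymbol\Gamma$ vanish except for
\[
\Gamma_{k,l}=\frac{\zeta_l-\zeta_k^n\zeta_l^{1-n}}{M(\zeta_l-\zeta_k)},\qquad k\in\cI,\ l\notin\cI .
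\]
The points of $\cI$ whose cyclic distance to the complement lies in $[2^a,2^{a+1})$ can be split into at most eight intervals of diameter at most $2^a/4$. This gives at most $8\Lambda$ pieces in all. Fix a point $k_0$ in each piece. For $k$ in that piece and $l\notin\cI$,
\[
\frac1{\zeta_l-\zeta_k}=\sum_{q\ge0}\frac{(\zeta_k-\zeta_{k_0})^q}{(\zeta_l-\zeta_{k_0})^{q+1}} .
\]
By \eqref{eq:chord}, the first term is at most $M/4$ and the ratio is at most $1/2$ in modulus. Truncating after $3\Lambda$ terms gives $\boldsymbol\Gamma=\boldsymbol\Gamma_0+\boldsymbol\Gamma_1$, where $\operatorname{rank}\boldsymbol\Gamma_0\le48\Lambda^2$ and the entries of $\boldsymbol\Gamma_1$ are at most $M^{-3}$. In particular, $\|\boldsymbol\Gamma_1\|\le M^{-2}$.

Split $\mb G=\mb G_0+\mb G_1$ accordingly. Then $\|\mb G_1\|_\star\le M\|\mb G_1\|\le\|\hat{\mb f}\|_\infty\le\|\mb Y\|_\Fr$. Since $\|\mb G\|_\Fr\le\|\mb Y\|_\Fr$, it follows that $\|\mb G_0\|_\Fr\le2\|\mb Y\|_\Fr$. The rank bound now gives $\|\mb G_0\|_\star\le14\Lambda\|\mb Y\|_\Fr$.
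\end{IEEEproof}

\subsection{Local stability}
In this subsection $A$ is any set of order $s$, where
\begin{equation}\label{eq:rho}
\rho:=s/512\ge4800\Lambda^2 .
\end{equation}
In the setting of Lemma~\ref{lem:local}, we then have
\begin{equation}\label{eq:light}
\nu_{\mb Z}(\cI)\le2\rho\quad\Longrightarrow\quad\|\mb Z^\top\mb Y\|_\star=\|\mb Y\mb Z\|_\star\le\tfrac18\sqrt s\,\|\mb Y\|_\Fr .
\end{equation}

Let $\Hk_h(\mb x)=[x_{i+i'}]$ be the Hankel matrix with $n+h-1$ rows and $n$ columns, formed from the periodic extension. Thus $\Hk_1=\Hk$, and $\|\Hk_h(\mb x)\|\le M\|\mb x\|_\infty$ for $h\le M$. Filtering takes linear combinations of rows, so for any matrix $\mb W$,
\begin{equation}\label{eq:rows}
\|\Hk_{h'}(P\mb x)\mb W\|\le\|P\|_1\|\Hk_h(\mb x)\mb W\|\qquad\text{if }h'+\deg P\le h .
\end{equation}

\begin{definition}
A vector $\mb x$ is \emph{$(\cI,R,h,\eta)$-admissible} if there is a Hermitian $\mb Z$ with
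\[
\mb 0\preceq\mb Z\preceq\mb I,\qquad\nu_{\mb Z}(\cI)\le R,\qquad\|\Hk_h(\mb x)(\mb I-\mb Z)\|\le\eta .
\]
\end{definition}

For a given $\mb x$, this is a semidefinite feasibility problem. Take $\mb Z$ to be the projection onto the span of the $r$ leading right singular vectors of $\Hk(\mb x)$ and the conjugates of the $h-1$ additional rows. This shows that
\begin{equation}\label{eq:adm}
\sigma_{r+1}(\Hk(\mb x))\le\eta\quad\Longrightarrow\quad\mb x\text{ is }(\ZM,r+h,h,\eta)\text{-admissible}.
\end{equation}

\begin{proposition}\label{prop:stable}
Let $\cI$ be an interval and $h\ge2400\Lambda^2(1+R/\rho)$. Suppose that $\mb x$ and $\mb x'$ are $(\cI,R,h,\eta)$-admissible, that their spectra agree outside $\cI$, and that $\|\mb x-\mb x'\|_{A_h}\le\eta$. Then $\|\hat{\mb x}-\hat{\mb x}'\|_\infty\le M^{4h}\eta$.
\end{proposition}
\begin{IEEEproof}
Put $\mb e=\mb x-\mb x'$ and $u_k=|\hat e_k|$. If at most $h$ weights are positive, apply Lemma~\ref{lem:interp} with $\tau=0$. Otherwise, choose a near-Fekete set $F\subset\cI$ of size $h$ and apply Lemma~\ref{lem:bank} with $m=6\Lambda$.

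Let $\mb Z$ and $\mb Z'$ witness admissibility. There are more than $2R/\rho$ disjoint intervals, so some $\cI'=\cI\cap\cI_g$ satisfies $\nu_{\mb Z}(\cI')+\nu_{\mb Z'}(\cI')\le\rho$. Let $P$ and $i$ be its filter and node. Obtain $\mb f$ from $P\mb e$ by deleting the spectrum outside $\cI'$, and put $\mb Y=\Hk(\mb f)$ and $\delta=\|P\|_1\eta$. Then
\begin{equation}\label{eq:f}
\|\mb f-P\mb e\|_\infty\le M^{-5},\qquad\|\mb f\|_A\le\delta+M^{-5},\qquad\|\mb Y\|_\Fr\ge|\hat f_i|=1 .
\end{equation}
By \eqref{eq:rows} and the symmetry of square Hankel matrices,
\[
\|(\mb I-\mb Z)^\top\Hk(P\mb x)\|\le\delta,\qquad\|\Hk(P\mb x')(\mb I-\mb Z')\|\le\delta .
\]
Consider the decomposition
\[
\mb Y=\mb Z^\top\mb Y+(\mb I-\mb Z)^\top\mb Y\mb Z'+(\mb I-\mb Z)^\top\mb Y(\mb I-\mb Z').
\]
Since $\mb Y$ is within $M^{-4}$ of $\Hk(P\mb x)-\Hk(P\mb x')$ in operator norm, the last term has operator norm at most $2\delta+M^{-4}$. Applying \eqref{eq:light} to the first two terms gives
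\[
\|\mb Y\|_\star\le\tfrac14\sqrt s\,\|\mb Y\|_\Fr+2M\delta+M^{-3}.
\]
Insert this and \eqref{eq:f} into \eqref{eq:order}. We obtain $\frac34\le2M^2\delta+2M^{-3}$, and hence $\delta\ge M^{-3}$.

On the other hand, $\delta\le M^h\eta/u_i$. Therefore $u_i\le M^{h+3}\eta$, and \eqref{eq:offF} gives $u_k\le M^{2h+3}\eta$ for all $k\notin F$. Lemma~\ref{lem:interp} completes the proof.
\end{IEEEproof}

\subsection{The terminal subarrays}
For very small $J$, a Prony-type argument suffices.

\begin{lemma}\label{lem:ends}
If $\sigma_{r+1}(\Hk(\mb x))\le\eta$ and $|x_t|\le\eta$ at the first and last $2r+1$ positions, then $\|\mb x\|_\infty\le M^{7r}\eta$.
\end{lemma}
\begin{IEEEproof}
We may assume $2r+1\le n$, since otherwise these positions cover $\ZM$. Choose a matrix of rank at most $r$ within $\eta$ of $\Hk(\mb x)$. Its first $2r+1$ columns and its last $2r+1$ columns form two matrices with a common nonzero kernel vector. Reading this vector as a polynomial $Q$ of degree at most $2r$, we get
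\begin{equation}\label{eq:annih}
|(Q\mb x)_t|\le\|Q\|_1\eta\qquad(0\le t<M-2r).
\end{equation}
The last $2r$ entries of $Q\mb x$ involve only terminal samples, so they obey the same bound. Thus $|Q(\zeta_k)\hat x_k|\le\|Q\|_1\eta$ for all $k$.

For each root $\alpha$ of $Q$, all but at most one $k$ satisfy $|\zeta_k-\alpha|\ge2/M$, and then $1+|\alpha|\le(M+1)|\zeta_k-\alpha|$. Consequently, every polynomial of degree at most $2r$ satisfies
\begin{equation}\label{eq:roots}
|Q(\zeta_k)|\ge M^{-3r}\|Q\|_1\qquad\text{for all but at most $2r$ indices }k .
\end{equation}
Lemma~\ref{lem:interp} now gives $\|\mb x\|_\infty\le M^{2r+1}(M^{3r}+1)\eta\le M^{7r}\eta$.
\end{IEEEproof}

\subsection{Conclusion of the proof}
\emph{Part (i).} Let $\eta$ be the sum in parentheses in \eqref{eq:main}. By Lemma~\ref{lem:anchors}, there is an absolute $C_0$ such that, for $J\ge C_0\Lambda^8$, condition \eqref{eq:rho} holds with $\rho=J/(C\Lambda^6)$, except with probability $M^{-2}$. If the constant in \eqref{eq:main} is large enough, then $h\ge4800\Lambda^2(1+r/\rho)$. Together with \eqref{eq:rho}, this gives
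\[
2400\Lambda^2\big(1+(r+h)/\rho\big)\le h .
\]
By \eqref{eq:adm}, Proposition~\ref{prop:stable} applies with $\cI=\ZM$, $R=r+h$ and $\mb x'=\mb0$. It yields $\|\mb x\|_\infty\le M^{4h+1}\eta$. If $J<C_0\Lambda^8$, a large enough constant gives $h\ge2r+1$, and Lemma~\ref{lem:ends} applies instead.

\emph{Part (ii).} For real $t_1,\dots,t_d$, let
\begin{equation}\label{eq:sines}
\phi(t)=c\prod_{i=1}^d\sin\frac{\pi(t-t_i)}M ,
\end{equation}
with $c>0$ chosen so that $\sup_{\mathbb R}|\phi|=1$. The sequence $e^{\jj\pi dt/M}\phi(t)$ is a combination of $\zeta_0^t,\dots,\zeta_d^t$. Bernstein's inequality for trigonometric polynomials, together with the $M$-periodicity of $|\phi|$, gives
\begin{equation}\label{eq:bern}
\sup_{\mathbb R}|\phi^{(q)}|\le\Big(\frac{\pi d}M\Big)^q,\qquad\max_{t\in\ZM}|\phi(t)|\ge1-\frac{\pi d}{2M}.
\end{equation}
Take $d=J$ and put one zero in each subarray. Then $|\phi|\le\pi J\ell/M$ on $\Omega$, while $\max_{\ZM}|\phi|\ge1-\pi/16\ge\pi/4$. The vector
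\[
x_t=\big(e^{\jj\pi Jt/M}\phi(t)\big)^{\lfloor(r-1)/J\rfloor}
\]
has at most $r$ frequencies and satisfies \eqref{eq:lower}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:mixed}}\label{app:mixed}
\emph{Part (i).} Keep only the subarrays counted in \eqref{eq:budget}, and order them so that $\beta_1\ge\beta_2\ge\cdots$. Since $\sum_{k\le M}1/k\le2\Lambda$, some $k$ satisfies $k\beta_k\ge\mathcal B/(2\Lambda)$. This index does not depend on the anchors. With $\beta=\beta_k$, we have
\[
\beta\ge C_1\Lambda^3,\qquad\Lambda^9r/k\le2\beta/C_1 .
\]
Apply Theorem~\ref{thm:main}(i) to the first $k$ anchors, with rank $2r$. If $C_1$ is large enough, the resulting $h$ satisfies $5h\Lambda+3\le\beta/2$. In particular $h\le\beta$, so every position of $\Omega_h$ is observed with at least $\beta$ bits. Consistency gives $\|\mb x-\mb x'\|_{\Omega_h}\le2^{3-\beta}$. Hence
\[
\|\mb x-\mb x'\|_\infty\le2^{5h\Lambda+3-\beta}\le2^{-\beta/2}\le2^{-\Lambda^3}.
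\]

\emph{Part (ii).} Put $S=\sum_j\ell_j$ and $d_0=\sum_j\min(\ell_j,b_j+\Lambda)$, and let
\[
q_j=\min(\ell_j,b_j+\Lambda)+\lceil d_0\ell_j/S\rceil .
\]
Then $d:=\sum_jq_j\le3d_0\le M/20$. In \eqref{eq:sines}, place $q_j$ zeros, counted with multiplicity, in subarray $j$. If $q_j\ge\ell_j$, let them cover all its elements. Otherwise $q_j\ge b_j+\Lambda$. In that case, the interpolation remainder formula and \eqref{eq:bern} give, on subarray $j$,
\[
|\phi(t)|\le\frac{(\pi d\ell_j/M)^{q_j}}{q_j!}\le\Big(\frac{e\pi d\ell_j}{Mq_j}\Big)^{q_j}\le\Big(\frac{3e\pi S}M\Big)^{q_j}\le\frac{2^{-b_j}}M .
\]
The final bound thus holds on every subarray.

For $w$ uniform in $[0,1/3]$, set $x_t=(1+\jj)w$ and $x_t'=x_t+\frac12e^{\jj\pi dt/M}\phi(t)$. Both vectors are bounded by one and use at most $d+1\le r$ frequencies. By \eqref{eq:bern}, $\|\mb x-\mb x'\|_\infty\ge1/3$. A given threshold separates the corresponding real or imaginary parts at position $t$ with probability at most $\frac32|\phi(t)|$. Each position in subarray $j$ has fewer than $2\cdot2^{b_j}$ thresholds. The probability that any output differs is therefore at most $3S/M<1$, so some $w$ gives a consistent pair.\hfill$\blacksquare$

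\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
\subsection{The recursive decoder}
Assume that $A$ has order $s$ and that \eqref{eq:rho} holds. Fix an integer $K\ge2$ and a number $U\ge1$. Put $R_d=K^d\rho$ and $\lambda_0=1$, and for $d\ge1$ define
\[
h_d=2400\Lambda^2(1+K^d),\quad m_d=(4h_d+4\lambda_{d-1}+7)\Lambda,\quad N_d=200Km_d\Lambda,\quad\lambda_d=2N_d .
\]
Since $\lambda_d\le CK\Lambda^2(\Lambda^2K^d+\lambda_{d-1})$, induction gives, with a larger $C$,
\begin{equation}\label{eq:length}
\lambda_d\le(CK\Lambda^2)^{d+1}.
\end{equation}

The decoder $\mathsf D_d$ receives an interval $\cI$, a vector $\mb a$, data $\mb y$ on $A_{\lambda_d}$, and a tolerance $\eta>0$. Call $\mb x$ a \emph{solution} of this input if it is $(\cI,R_d,\lambda_d,\eta)$-admissible and
\[
\hat{\mb x}=\hat{\mb a}\text{ outside }\cI,\qquad\|\hat{\mb x}-\hat{\mb a}\|_\infty\le U\eta,\qquad\|\mb x-\mb y\|_{A_{\lambda_d}}\le\eta .
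\]
The output $\mb z$ will always have the same spectrum as $\mb a$ outside $\cI$. We prove by induction on $d$ that
\begin{equation}\label{eq:claim}
\|\hat{\mb z}-\hat{\mb x}\|_\infty\le M^{4\lambda_d}\eta\qquad\text{for every solution }\mb x .
\end{equation}

\emph{Level zero.} The decoder $\mathsf D_0$ minimizes $\|\Hk(\mb z)\|_\star$ subject to $\hat{\mb z}=\hat{\mb a}$ outside $\cI$ and $\|\mb z-\mb y\|_A\le\eta$. It returns $\mb a$ if the program is infeasible.

Let $\mb x$ be a solution with witness $\mb Z$. Put $\mb X=\Hk(\mb x)$ and $\mb Y=\Hk(\mb z-\mb x)$. Let $\boldsymbol\Pi$ be the spectral projection of $\mb Z$ for $[1/2,1]$, and let $\mb W=\mb I-\boldsymbol\Pi$. Then $\boldsymbol\Pi\preceq2\mb Z$ and $\|\mb W^\top\mb X\|=\|\mb X\mb W\|\le2\eta$. Deleting off-diagonal blocks does not increase the nuclear norm, so optimality gives
\begin{align*}
\|\mb X\|_\star\ge\|\mb X+\mb Y\|_\star
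&\ge\|\boldsymbol\Pi^\top(\mb X+\mb Y)\boldsymbol\Pi\|_\star+\|\mb W^\top(\mb X+\mb Y)\mb W\|_\star\\
&\ge\big(\|\mb X\|_\star-4M\eta-\|\mb Y\boldsymbol\Pi\|_\star\big)+\big(\|\mb Y\|_\star-2\|\mb Y\boldsymbol\Pi\|_\star-2M\eta\big).
\end{align*}
By \eqref{eq:light}, $\|\mb Y\|_\star\le\frac38\sqrt s\,\|\mb Y\|_\Fr+6M\eta$. Then \eqref{eq:order} gives $\frac58\|\mb Y\|_\Fr\le(6M+2M^2)\eta$, which proves \eqref{eq:claim} for $d=0$.

\emph{Level $d\ge1$.} Write $h,m,N$ for $h_d,m_d,N_d$, and put
\[
\eta'=M^32^{-m},\qquad\eta''=M^{4\lambda_{d-1}+3}\eta' .
\]
The decoder $\mathsf D_d$ proceeds as follows.
\begin{enumerate}
\item Set $u_k=U\eta$ on $\cI$ and $u_k=0$ elsewhere. If $|\cI|\le N$, set $F=\cI$ and go to Step 4.
\item Compute a near-Fekete set $F$ of size $N$. If $\min_{i\in F}u_i\le2^mM^N\eta$, go to Step 4.
\item For each triple $(\cI_g,i,P)$ of Lemma~\ref{lem:bank}, put $\cI'=\cI\cap\cI_g$ and compute $\mb w=\mathsf D_{d-1}(\cI',P\mb a,P\mb y,\eta')$. Accept $\mb w$ if it is $(\cI',R_d,h,\eta'')$-admissible and $\|\mb w-P\mb y\|_{A_h}\le\eta''$. At the first acceptance, set $\hat a_i\leftarrow u_i\hat w_i$, then halve $u_i$, and return to Step 2. If nothing is accepted, output $\mb a$.
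\item Change $\hat{\mb a}$ on $F$ so that $\mb a$ agrees with $\mb y$ at $|F|$ consecutive observed positions. This is a nonsingular Vandermonde system. Output the result.
\end{enumerate}

Let $\mb x$ be a solution with witness $\mb Z$. We show that the invariant $|\hat x_k-\hat a_k|\le u_k$ is preserved and that Step 3 always accepts.

For a triple in Step 3, the test in Step 2 guarantees $\|P\|_1\eta\le2^{-m}$. Define $\mb x'$ to have the spectrum of $P\mb x$ on $\cI'$ and that of $P\mb a$ elsewhere. The invariant and Lemma~\ref{lem:bank} give $\|\mb x'-P\mb x\|_\infty\le M2^{-m}$. Since $N<M$ in this step, \eqref{eq:rows} yields
\begin{equation}\label{eq:sub}
\|\Hk_N(\mb x')(\mb I-\mb Z)\|\le\eta',\qquad\|\mb x'-P\mb y\|_{A_N}\le\eta' .
\end{equation}
Moreover, the spectra of $\mb x'$ and $P\mb a$ differ by at most $\|P\|_1U\eta\le U\eta'$. Note that $h\le N$ and $\lambda_{d-1}\le N$.

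\emph{Some answer is accepted.} There are at least $K$ disjoint intervals, so one of them has $\nu_{\mb Z}(\cI')\le R_{d-1}$. For this interval, $\mb x'$ is a solution of the recursive call. By induction, $\|\mb w-\mb x'\|_\infty\le M^{4\lambda_{d-1}+1}\eta'$. By \eqref{eq:sub}, both acceptance conditions hold. They even hold with $R_d/2$ and $2\eta''/M$ in place of $R_d$ and $\eta''$.

\emph{Every accepted answer is accurate.} For every triple, \eqref{eq:sub} shows that $\mb x'$ is $(\cI',R_d,h,\eta')$-admissible, because $\cI'\subset\cI$. If $\mb w$ is accepted, Proposition~\ref{prop:stable} therefore applies to $\mb w$ and $\mb x'$ with tolerance $2\eta''$. As $\hat x'_i=\hat x_i/u_i$, it gives
\[
|\hat w_i-\hat x_i/u_i|\le2M^{4h}\eta''\le2/M\le1/2 .
\]
Hence the update preserves the invariant.

A radius is halved only while it exceeds $\eta$. There are thus at most $M\log_2(2U)$ updates, whether or not a solution exists. In Step 4, \eqref{eq:offF} gives $u_k\le2^mM^{2N}\eta$ outside $F$. By Lemma~\ref{lem:interp}, the final spectral error is at most $M^N(1+2^mM^{2N})\eta\le M^{4\lambda_d}\eta$. This proves \eqref{eq:claim}.

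\emph{Cost.} To compute $F$, start from any $N$ points of $\cI$ and exchange a node whenever \eqref{eq:fekete} fails. Each exchange at least doubles \eqref{eq:volume}. The positive radii stay in $[\eta/2,U\eta]$, so at most $N\log_2(2U)+N^2\Lambda$ exchanges occur. Each execution of Step 3 makes at most $M$ recursive calls. The total number of operations at depth $D$ is therefore $(M\log(2U))^{O(D)}$. Both the level-zero estimate and the acceptance test have slack, so the semidefinite programs need only be solved approximately.

\subsection{Choice of parameters}
Suppose first that $J\ge C_0\Lambda^8$, and work on the event used for Theorem~\ref{thm:main}(i). Choose $K=\max\{2,\lceil(2r/\rho)^{1/D}\rceil\}$. By \eqref{eq:length}, a large enough $C_D$ ensures $\bar h\ge9\lambda_D$.

If $\lambda_D\le r$, then $r+\lambda_D\le R_D$. By \eqref{eq:adm}, $\mb x$ is a solution of the input $(\ZM,\mb0,\mb y,\eta)$ with $U=1/\eta$. The theorem then follows from \eqref{eq:claim}.

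In the remaining cases, $\lambda_D>r$ or $J<C_0\Lambda^8$. A large enough $C_D$ then gives $\bar h\ge9r$, and the terminal subarrays suffice. We may assume $18r<M$, since otherwise every entry is observed. Let
\[
E=\{0,\dots,7r-1\}\cup\{M-9r,\dots,M-2r-1\}.
\]
By a singular value decomposition, find $Q$ of degree at most $2r$, with coefficient vector of unit Euclidean norm, that minimizes $\sum_{t\in E}|(Q\mb y)_t|^2$. The bound \eqref{eq:annih} used only $\sigma_{r+1}(\Hk(\mb x))\le\eta$. Comparison with the polynomial found there gives $\|Q\mb x\|_E\le3M\eta$.

Let $\mb v$ be $Q\mb x$ with its last $2r$ entries set to zero. All but the last $2r$ rows of $\Hk(\mb v)$ are obtained by filtering the rows of $\Hk(\mb x)$. Hence $\sigma_{3r+1}(\Hk(\mb v))\le M\eta$, and Lemma~\ref{lem:ends}, with rank $3r$, gives $\|\mb v\|_\infty\le3M^{21r+1}\eta$. The last $2r$ entries of $Q\mb x$ are known from $\mb y$ to within $M\eta$. Thus every $Q(\zeta_k)\hat x_k$ is known to within $M^{21r+2}\eta$.

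Let $F$ consist of the $2r$ indices at which $|Q(\zeta_k)|$ is smallest. Divide by $Q(\zeta_k)$ outside $F$, and determine the coefficients on $F$ as in Step 4. By \eqref{eq:roots} and Lemma~\ref{lem:interp}, the result is within $M^{30r}\eta\le M^{5\bar h}\eta$ of $\mb x$.\hfill$\blacksquare$

\end{document}
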